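\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Lie}{\mathcal L}
\newcommand{\ex}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Vanilla mirror descent in saddle-point problems]{Vanilla Mirror Descent in Saddle-Point Problems:\\ Null Coherence Is the Only Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mirror descent (MD) is known to converge in strictly coherent saddle-point problems and to fail in null-coherent ones. We ask which of the problems in between it can solve if we are free to choose its regularizer. For real-analytic objectives with an interior solution, it can solve all of them. We give one explicit, arbitrarily small perturbation of the Euclidean (or entropic) regularizer under which the last iterate of stochastic MD converges almost surely, from any initialization, in every such coherent problem that is not null-coherent. For any given problem in dimension $d$, adding $O(d^2)$ random exponentials to the regularizer has the same effect. We also determine the rate at a solution with an invertible Jacobian. If the first Taylor coefficient that violates null coherence has degree $m$, then the squared error under the random regularizer is $O(n^{-1/(m-1)})$ in probability. With persistent noise, no regularizer or step-size sequence improves this order, with or without an extra-gradient step.
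\end{abstract}

\maketitle

\section{Introduction}

Adversarial training has made the long-run behavior of first-order methods in saddle-point problems a central question in machine learning. The basic difficulty is rotation. Already in bilinear games, gradient descent and mirror descent (MD) circle an interior equilibrium or move away from it \cite{BP18,MPP18}, and the same happens in simple models of generative adversarial networks (GANs) \cite{MGN18}. A standard remedy is optimism \cite{DISZ18}. With exact gradients, it gives last-iterate convergence in smooth convex-concave problems, including, by a recent result, in the entropic geometry \cite{Ora26}.

Mertikopoulos, Lecouat, Zenati, Foo, Chandrasekhar and Piliouras \cite{MLZ} took this theory beyond convexity. In their \emph{coherent} problems, the gradient field $g$ satisfies $\ip{g(x)}{x-p}\ge0$ for every solution $p$. They showed that MD converges when the inequality is strict away from the solution set, and that it fails when the inequality is an identity, a case they call \emph{null coherence}. Optimistic mirror descent (OMD) handles both cases with exact gradients, but its stochastic guarantee again requires strictness; see also \cite{MAM19}. Some restriction is needed, since noise defeats OMD in bilinear games \cite{CGFL19,HIMM20}.

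Between the two cases lie all the problems in which $\ip{g(x)}{x-p}$ vanishes at some non-solutions but not everywhere. Here MD may settle on a cycle inside the zero set. However, the zero set depends only on the problem, whereas the cycles also depend on the regularizer. This suggests the following question: \emph{which coherent problems can vanilla MD solve after a change of regularizer, and must the regularizer be adapted to the problem?}

Earlier results in this intermediate regime are either local or rely on convexity. Global convergence is known under strict or strong curvature in one player's variables, together with further conditions \cite{CGC17,DH19}. Holding and Lestas \cite{HL21} characterized the limiting trajectories of Euclidean gradient dynamics in convex-concave problems as solutions of a linear equation. The closest work is that of Wang and Chizat \cite{WC23}. They showed that if the Jacobian of $g$ at a solution is invertible and has a nonzero symmetric part, then gradient methods converge \emph{locally} for a \emph{generic} interaction matrix, and they gave an analogue for mirror methods. Their spectral argument does not see cycles away from the solution, and it does not apply when the symmetric part is zero.

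Our first result answers the question for real-analytic objectives with an interior solution (Theorem~\ref{thm:main}). A single regularizer makes stochastic MD converge globally in \emph{every} such coherent problem that is not null-coherent, and no regularizer works in a nonconstant null-coherent one. We assume no convexity, curvature, uniqueness or genericity of the problem. The positive part extends to solutions on the boundary of a polytope, and to stationarity of limit points when only one Minty solution is known to exist (Theorem~\ref{thm:faces}). Our second result shows that, at a nondegenerate solution, the best possible stochastic rate is determined by the order to which the problem is null-coherent (Theorem~\ref{thm:rate}).

The proofs use an invariance principle in the style of \cite{Ben99,HMC21}, with a reduction to faces as in \cite{HL21}. The main step is to construct regularizers for which no moving trajectory stays in the zero set, even for a short time. One construction uses a lacunary series, the classical source of smooth nowhere analytic functions. The other borrows transversality and dimension counting from the theory of observability \cite{Aey81,Son02}. The upper bound on the rate uses a corrected Lyapunov function, as in the theory of hypocoercivity \cite{Vil09}.

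\section{Problem setup and preliminaries}

\subsection{Saddle-point problems}
We study the problem
\begin{equation}\label{SP}\tag{SP}
\min_{x_1\in\X_1}\max_{x_2\in\X_2} f(x_1,x_2),
\end{equation}
where $\X_i\subset\R^{d_i}$, $d_i\ge1$, is compact and convex with nonempty interior. Sets such as simplices are viewed inside their affine hulls. We put $\X=\X_1\times\X_2$ and $d=d_1+d_2$, and we use the Euclidean norm. \emph{Throughout, $f$ is real-analytic on a neighborhood of $\X$.} Its gradient field is
\[
g=(g_1,g_2)=(\nabla_1f,-\nabla_2f).
\]

\subsection{Coherence and its order}
For $p\in\X$, define
\[
W_p(x)=\ip{g(x)}{x-p}.
\]
We call $p$ a \emph{Minty point} if $W_p\ge0$ on $\X$, a \emph{solution} if it is a saddle point of $f$ on $\X$, and \emph{stationary} if $\ip{g(p)}{x-p}\ge0$ for all $x\in\X$. Minty points are solutions, as one sees by integrating along segments on which only one player moves. Solutions are stationary.

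\begin{definition}
The problem \eqref{SP} is \emph{coherent} if these three notions coincide. It is \emph{null-coherent at $p$} if $W_p\equiv0$ on $\X$.
\end{definition}

The preprint version of \cite{MLZ} requires only that Minty points and solutions coincide. The requirement that stationary points be solutions appears in the conference version. It cannot be avoided, because MD with exact gradients never leaves a stationary point. Convex-concave problems are coherent in our sense, and so are strictly coherent problems that have a solution.

Let $p$ be an interior Minty point, and write the Taylor series of $f$ as $f(p+z)=\sum c_{\alpha_1\alpha_2}z_1^{\alpha_1}z_2^{\alpha_2}$. Then
\begin{equation}\label{eq:taylor}
W_p(p+z)=\sum(|\alpha_1|-|\alpha_2|)\,c_{\alpha_1\alpha_2}z_1^{\alpha_1}z_2^{\alpha_2}.
\end{equation}
We define the \emph{order} $m$ of the problem at $p$ as the order of vanishing of $W_p$ at $p$. By \eqref{eq:taylor}, this is the lowest total degree of a monomial of $f$ whose degrees in the two players' variables differ. Since $W_p\ge0$, we have $m\in\{2,4,6,\dots\}\cup\{\infty\}$. By analyticity, $m=\infty$ if and only if the problem is null-coherent at $p$.

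\section{Mirror descent with a perturbed regularizer}

\subsection{The method}
A \emph{regularizer} is a function $h(x)=h_1(x_1)+h_2(x_2)$ that is continuous and $K$-strongly convex on $\X$ for some $K>0$, and is of one of the following two types.
\begin{itemize}
\item It is $C^\infty$ on a neighborhood of $\X$. We then put $\X_h=\X$.
\item It is $C^\infty$ in the interior $\X^\circ$ and \emph{steep}, meaning that $\|\nabla h\|\to\infty$ at the boundary. We then put $\X_h=\X^\circ$.
\end{itemize}
The Euclidean and entropic regularizers are the standard examples. The associated Bregman divergence is $D(q,x)=h(q)-h(x)-\ip{\nabla h(x)}{q-x}$. Starting from $X_1\in\X_h$, mirror descent iterates
\begin{equation}\label{MD}\tag{MD}
X_{n+1}=\operatorname*{arg\,min}_{x\in\X}\{\gamma_n\ip{\hat g_n}{x}+D(x,X_n)\}.
\end{equation}
The step-sizes $\gamma_n>0$ are deterministic and, unless stated otherwise, satisfy
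\begin{equation}\label{eq:step}
\textstyle\sum_n\gamma_n=\infty,\qquad\sum_n\gamma_n^2<\infty.
\end{equation}
For some filtration $(\mathcal F_n)$ and some constant $G$, the gradient estimate $\hat g_n$ is $\mathcal F_{n+1}$-measurable and satisfies
\begin{equation}\label{eq:oracle}
\|\ex[\hat g_n\mid\mathcal F_n]-g(X_n)\|\le G\gamma_n,
\qquad
\ex[\|\hat g_n\|^2\mid\mathcal F_n]\le G^2.
\end{equation}
Vanilla MD has zero bias. We allow a bias of order $\gamma_n$ in order to cover the stochastic OMD method of \cite{MLZ} as well. That method is \eqref{MD} with $\hat g_n$ sampled at a look-ahead point whose conditional expected distance from $X_n$ is $O(\gamma_n)$, and $g$ is Lipschitz.

We say that $h$ \emph{solves} \eqref{SP} if $X_n$ converges almost surely to a solution for every initialization and for all step-sizes and oracles satisfying \eqref{eq:step} and \eqref{eq:oracle}.

\subsection{Two regularizers}
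Fix a $K_0$-strongly convex regularizer $h^0$ that is analytic near every point of $\X_{h^0}$. We perturb it in two ways, neither of which uses any information about $f$.

For the first, list the unit vectors of $\R^d$ obtained by placing $(1,j,\dots,j^{d_i-1})$ in block $i$, placing zero in the other block, and normalizing. Here $i\in\{1,2\}$ and $1\le j\le2d_i-1$. Let $\ell_1,\ell_2,\dots$ run periodically through this list. For any $\varepsilon\in(0,K_0]$, the \emph{universal regularizer} is
\begin{equation}\label{U}\tag{U}
h(x)=h^0(x)+\varepsilon\sum_{r=1}^\infty\lambda_r^{-3r}\cos(\lambda_r\ip{\ell_r}{x}),
\qquad\lambda_r=\exp\big((r!)^2\big).
\end{equation}
The series converges uniformly with all its derivatives, each term involves only one player, and its Hessian has norm at most $\sum_r\lambda_r^{2-3r}<1/2$. Hence $h$ is a regularizer of the same type as $h^0$.

The second perturbation has finitely many terms. With $N=2d^2$, the \emph{random regularizer} is
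\begin{equation}\label{R}\tag{R}
h(x)=h^0(x)+\sum_{i=1}^2\sum_{j=1}^Na_{ij}\exp\ip{w_{ij}}{x_i}.
\end{equation}
The parameters $a_{ij}>0$ and $w_{ij}\in\R^{d_i}$ are drawn once, before the run, from any joint distribution with a density.

\subsection{Convergence analysis}
Our main result is the following dichotomy.

\begin{theorem}\label{thm:main}
Suppose that \eqref{SP} is coherent, that it has a solution $p\in\X^\circ$, and that $f$ is not constant on $\X$.
\begin{enumerate}
\item[a)] If the problem is not null-coherent at $p$, then \eqref{U} solves it, and so does almost every draw of \eqref{R}.
\item[b)] If the problem is null-coherent at $p$, then no regularizer solves it. More precisely, fix any regularizer and any step-sizes satisfying \eqref{eq:step}, and use exact gradients. If $X_1$ is a non-solution sufficiently close to $p$, then no limit point of $X_n$ is a solution.
\end{enumerate}
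\end{theorem}

In view of \eqref{eq:taylor}, one nonzero Taylor coefficient with $|\alpha_1|\neq|\alpha_2|$ is enough for global convergence, however small it is and however high its degree. For \eqref{R}, the exceptional draws may depend on $f$. The regularizer \eqref{U} has no exceptions.

In convex-concave problems the dichotomy takes a simple form, and a constant preconditioner suffices. Let $\mathcal H$ denote the set of symmetric positive definite matrices of the block form $H=\operatorname{diag}(H_1,H_2)$.

\begin{corollary}\label{cor:convex}
Suppose that $f$ is convex-concave and has a solution $p\in\X^\circ$. Then either $f$ is bilinear, in the sense that $f(x)=f(p)+\ip{x_1-p_1}{A(x_2-p_2)}$ for some matrix $A$, or \eqref{U} solves the problem. If $f$ is not bilinear, then $h(x)=\frac12\ip{Hx}{x}$ also solves it for almost every $H\in\mathcal H$.
\end{corollary}

If $p$ lies on the boundary, the iterates may be confined to a face of $\X$, so null coherence has to be excluded on faces too. We count $\X$ as a face of itself.

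\begin{theorem}\label{thm:faces}
Let $p\in\X_{h^0}$ be a Minty point that lies in only finitely many faces of $\X$. Suppose that $f$ is constant on every face $F\ni p$ on which $W_p$ vanishes identically. Let $h$ be \eqref{U} or almost any draw of \eqref{R}. Then, under \eqref{eq:step} and \eqref{eq:oracle}, almost surely every limit point of \eqref{MD} is stationary. If the problem is also coherent, then $h$ solves it.
\end{theorem}

The finiteness assumption holds at every point if each $\X_i$ is a polytope or is strictly convex. The assumption on $W_p$ holds whenever $W_p$ is not identically zero on the smallest face containing $p$. An interior point lies only in the face $\X$, so Theorem~\ref{thm:main}(a) is a special case.

\section{The rate of convergence}

We now measure how convergence deteriorates as the order $m$ grows and the problem approaches null coherence. Put
\[
\beta=\frac1{m-1},\qquad\text{with $\beta=0$ if $m=\infty$.}
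\]

\begin{theorem}\label{thm:rate}
Suppose that \eqref{SP} is coherent and has order $m$ at a solution $p\in\X^\circ$.
\begin{enumerate}
\item[a)] Suppose that $m<\infty$ and that the Jacobian $\nabla g(p)$ is invertible. Let $h$ be almost any draw of \eqref{R}. Take $\gamma_n=\gamma n^{-(1+\beta)/2}$, where $\gamma>0$ is arbitrary if $m>2$ and sufficiently large if $m=2$. Then, for every initialization and every oracle satisfying \eqref{eq:oracle},
\[
\lim_{T\to\infty}\ \sup_n\ \prob\big(\|X_n-p\|^2>Tn^{-\beta}\big)=0.
\]
\item[b)] Take any regularizer, any initialization and any deterministic positive step-sizes, not necessarily satisfying \eqref{eq:step}. Suppose that, in addition to \eqref{eq:oracle}, we have $\|\hat g_n\|\le G$ and $\ex[\|\hat g_n\|^2\mid\mathcal F_n]\ge\sigma^2$ for some $\sigma>0$. Then $n^\beta\|X_n-p\|^2$ does not converge to $0$ in probability.
\end{enumerate}
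\end{theorem}

The exponents $1,\frac13,\frac15,\dots$ lead from the familiar rate of strongly monotone problems to non-convergence. The case $m=2$ is the partial-curvature regime of \cite{WC23}. When $m>2$, the linearized dynamics have purely imaginary spectrum for every regularizer.

The oracle assumptions in part (b) hold for bounded noise whose variance is bounded away from zero. Both parts apply to OMD, so under such noise its extra-gradient step does not improve the exponent. This is a statement about \eqref{MD} under \eqref{eq:oracle}. It does not cover methods whose look-ahead step is of larger order than their update step, such as that of \cite{HIMM20}.

\section{Examples}

\subsection{A Dirac-GAN with one penalized coordinate}
Let $\X_1=\X_2=[-1,1]^k$ with $k\ge2$, let $m\geq2$ be even, and consider
\[
f(x_1,x_2)=\varphi(\ip{x_1}{x_2})+x_{1,1}^m,
\]
where $\varphi$ is analytic with $\varphi'>0$. The choice $\varphi(t)=-\log(1+e^{-t})$ gives a penalized vector version of the Dirac-GAN of \cite{MGN18}, which is not convex-concave.

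Here $W_0(x)=mx_{1,1}^m$. A stationary point $x$ satisfies $\ip{g(x)}{q}\ge W_0(x)\ge0$ for all $q\in\X$. This forces $g(x)=0$, and hence $x=0$. The problem is therefore coherent of order $m$, but not strictly coherent, and $\nabla g(0)$ is invertible. Theorems~\ref{thm:main} and \ref{thm:rate} give global convergence under \eqref{R}, at the rate $n^{-1/(m-1)}$.

By contrast, no regularizer that is a sum of functions of single coordinates solves this problem. With exact gradients, such a regularizer leaves the subspace $x_{1,1}=x_{2,1}=0$ invariant, and the problem is null-coherent on that subspace. For $\varphi(t)=t$ the coordinate pairs decouple, so the failure occurs on an open set of initializations. Thus the Euclidean and coordinatewise entropic regularizers do need to be perturbed.

\subsection{The role of analyticity}
On $[-1,1]^2$, let $f=x_1x_2+\varphi(x_1)$, where $\varphi\ge0$ is $C^\infty$, convex, and zero exactly on $[-\frac12,\frac12]$. This problem is coherent and not null-coherent. Near its solution it coincides with a bilinear problem, and the non-convergent trajectories in the proof of Theorem~\ref{thm:main}(b) stay in that region. Hence no regularizer solves it, and analyticity cannot be replaced by smoothness.

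\section{Conclusions}

Among analytic coherent problems with an interior solution, null coherence is the only obstruction to vanilla mirror descent that survives a small change of geometry. At a nondegenerate solution, the order of null coherence also determines the best stochastic rate. These results are asymptotic. The regularizer \eqref{U} is not meant for computation, and we do not estimate how the constants for \eqref{R} depend on the dimension or on the size of the perturbation. We also leave open whether a random quadratic regularizer suffices without convexity.

\appendix

\section{Transverse regularizers}\label{app:transverse}

Fix $p\in\X$ and write $W_p=W^1+W^2$, where $W^i(x)=\ip{g_i(x)}{x_i-p_i}$. Let $F=F_1\times F_2$ be a face containing $p$. Let $E=E_1\times E_2$ be its affine hull, and let $\Pi$ be the orthogonal projection onto the direction space of $E$. The \emph{mirror flow on $E$} consists of the curves in $E$ that satisfy
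\begin{equation}\label{eq:flow}
\Pi\big(\nabla^2h(x)\dot x+g(x)\big)=0.
\end{equation}

For the rest of this appendix, we restrict $f$ and $h$ to $E$ and take all derivatives, including those defining $g$, in orthonormal coordinates on $E_1$ and $E_2$. This does not change $W^1$ or $W^2$ on $E$, because $p\in E$. The flow becomes $\dot x=-Mg$, where $M=(\nabla^2h)^{-1}$ is block diagonal. The derivative of a function $\phi$ along the flow is
\[
\Lie\phi=-\ip{\nabla\phi}{Mg}.
\]
Let $\Phi_F$ be the countable family consisting of $W_p$, $W^1$, $W^2$ and their partial derivatives of all orders.

\begin{definition}
The regularizer $h$ is \emph{transverse at $p$} if, for every face $F\ni p$, every $\phi\in\Phi_F$, every $x\in F\cap\X_h$ and each $i\in\{1,2\}$,
\begin{equation}\label{eq:transverse}
\nabla_if(x)\ne0\ \text{ and }\ \nabla_i\phi(x)\ne0
\quad\Longrightarrow\quad
\Lie^k\phi(x)\ne0\ \text{ for some }k\ge1.
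\end{equation}
\end{definition}

We first show how this property is used.

\begin{lemma}\label{lem:orbit}
Let $h$ be transverse at $p$, and let $F\ni p$ be a face. Suppose that $W_p$ vanishes along a nonconstant solution $x\colon I\to F\cap\X_h$ of \eqref{eq:flow}, where $I$ is an open interval. Then $W_p\equiv0$ on $F$, and $f$ is not constant on $F$.
\end{lemma}

\begin{proof}
The gradient of $f$ is nonzero somewhere on the curve, so $f$ is not constant on $F$. If $\phi\in\Phi_F$ vanishes along the curve, then so does every $\Lie^k\phi$. By \eqref{eq:transverse}, $\nabla_i\phi$ then vanishes at every point of the curve where $\nabla_if\ne0$.

Suppose first that $\nabla_1f$ and $\nabla_2f$ are both nonzero at some point of the curve, and shrink $I$ so that this holds throughout. By induction on the order, all partial derivatives of $W_p$ vanish along the curve. Since $W_p$ is analytic and $F$ is connected, $W_p\equiv0$ on $F$.

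Otherwise, after shrinking $I$, one partial gradient is nowhere zero along the curve and the other is identically zero. Say that $\nabla_1f\ne0$ and $\nabla_2f=0$; the other case is symmetric. Then $x_2(t)$ equals a constant $\bar x_2$, and $W^2$ vanishes along the curve, so $W^1$ does too. The same induction shows that all derivatives of $W^1$ with respect to $x_1$ vanish along the curve. Hence $W^1(\cdot,\bar x_2)\equiv0$ on $F_1$. This means that $f(\cdot,\bar x_2)$ is constant on every segment of $F_1$ issuing from $p_1$, and therefore on $F_1$. That contradicts $\nabla_1f\ne0$.
\end{proof}

We now verify transversality for our two regularizers. In both proofs, $x$, $\phi$ and $i$ satisfy the premise of \eqref{eq:transverse}, and we put
\[
u=M(x)\nabla\phi(x),\qquad v=-M(x)g(x).
\]
We view $u$ and $v$ as vectors of $\R^d$ parallel to $E$. Since $M$ is block diagonal, $u_i\ne0$ and $v_i\ne0$.

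\begin{proposition}\label{prop:U}
The regularizer \eqref{U} is transverse at every point, for every analytic $f$.
\end{proposition}

\begin{proof}
Below, constants $C$ may depend on $f$, $h$, $\phi$ and $x$, but not on $k$ or $r$.

\emph{Step 1: the form of $\Lie^k\phi$.}
Expand $\Lie^k\phi$ in coordinates, using the product rule and the identity $\partial M=-M(\partial\nabla^2h)M$. By induction, $\Lie^k\phi$ is a sum of at most $(Ck)^k$ signed products, each with at most $4k$ factors. Each factor is one of the following:
\begin{itemize}
\item an entry of $M$;
\item a partial derivative of $g$ or $\phi$ of order at most $k$;
\item a partial derivative of $h$ of some order $j\ge3$.
\end{itemize}
In each product, the orders of the factors of the third kind satisfy
\begin{equation}\label{eq:weight}
\textstyle\sum(j-2)\le k-1.
\end{equation}
Indeed, $\Lie\phi$ has no such factor. Each further application of $\Lie$ raises the sum in \eqref{eq:weight} by at most one and adds at most four factors.

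For $k\ge2$, a derivative of $h$ of order $k+1$ arises only if the second application of $\Lie$ differentiates $M$ and every later one differentiates the resulting derivative of $h$. At $x$, these products add up to
\begin{equation}\label{eq:top}
-\nabla^{k+1}h(x)[u,v,\dots,v].
\end{equation}

\emph{Step 2: the choice of $k$.}
A nonzero vector of $\R^{d_i}$ is orthogonal to $(1,j,\dots,j^{d_i-1})$ for at most $d_i-1$ values of $j$. Hence our list contains a vector $\ell$ with $\ip{\ell}{u}\ne0$ and $\ip{\ell}{v}\ne0$. Let $r\to\infty$ through the indices with $\ell_r=\ell$, and write $\lambda=\lambda_r$. Choose $k\in\{3r,3r+1\}$ such that
\[
|\cos^{(k+1)}(\lambda\ip{\ell}{x})|\ge1/2.
\]
Since $\log\lambda=(r!)^2$ and $\lambda_{r-1}=\lambda^{1/r^2}$, for every fixed $C$ we have
\begin{equation}\label{eq:small}
(Ck)^{Ck^2}\lambda_{r-1}^{\,k}=\lambda^{o(1)}.
\end{equation}

\emph{Step 3: estimates.}
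Let $3\le j\le k+1$, and consider the derivatives of order $j$ of the series in \eqref{U}. The terms with index $s<r$ contribute at most $r\lambda_{r-1}^{j-2}$ in total. The term with index $r$ contributes at most $\lambda^{j-3r}$. The terms with $s>r$ contribute at most $\sum_{s>r}\lambda_s^{-1}\le1$, because $j\le3r+2$. By analyticity, the derivatives of $h^0$, $g$ and $\phi$ at $x$ of order at most $k+1$ are bounded by $(Ck)^{k+1}$. Thus each derivative of $h$ of order $j$ at $x$ is bounded by
\[
(Ck)^{k+1}\,\lambda_{r-1}^{j-2}\,\lambda^{\max\{0,\,j-3r\}}.
\]

Consider a product that is not part of \eqref{eq:top}. All its derivatives of $h$ have order at most $k$. At most one of them has order greater than $3r$, since two would give $\sum(j-2)\ge6r-2>k-1$. By \eqref{eq:weight} and \eqref{eq:small}, the sum of all such products is at most $\lambda^{k-3r+o(1)}$ in absolute value.

In \eqref{eq:top}, the term of \eqref{U} with index $r$ contributes, in absolute value, at least
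\[
\tfrac12\varepsilon\,\lambda^{k+1-3r}\,|\ip{\ell}{u}|\,|\ip{\ell}{v}|^k=\lambda^{k+1-3r+o(1)}.
\]
The rest of $h$ contributes at most $\lambda^{o(1)}$. The displayed term therefore dominates all others, and $\Lie^k\phi(x)\ne0$ for large $r$.
\end{proof}

For the next proof, recall two facts about semialgebraic sets \cite{BCR98}. Projections do not increase dimension. Also, a set that projects onto a base of dimension at most $a$, with fibers of dimension at most $b$, has dimension at most $a+b$.

\begin{proposition}\label{prop:R}
Fix $f$ and a point $p$ that lies in finitely many faces. Then almost every draw of \eqref{R} is transverse at $p$.
\end{proposition}

\begin{proof}
\emph{Step 1: the vectors $w_{ij}$.}
For $\theta=(\mu_l,c_l)_{l=1}^{d+1}$ with $\mu_l,c_l\in\R^{d_i}$, consider the polynomial on $\R^{d_i}$ given by
\begin{equation}\label{eq:family}
\pi_\theta(w)=\sum_{l=1}^{d+1}\ip{\mu_l}{w}\,
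\frac{d^l}{dt^l}\Big|_{t=0}\exp\Big(\sum_{k=1}^{d+1}t^k\ip{c_k}{w}\Big).
\end{equation}
Consider the tuples $(\theta,w_{i1},\dots,w_{iN})$ such that $\pi_\theta\not\equiv0$ and $\pi_\theta(w_{ij})=0$ for all $j$. They form a semialgebraic set of dimension at most $2d_i(d+1)+N(d_i-1)$. This is less than $Nd_i$, since $d_i\le d-1$ and $N=2d^2$. Hence, for almost every choice of the $w_{ij}$ and for both $i$, no nonzero polynomial of the form \eqref{eq:family} vanishes at all of $w_{i1},\dots,w_{iN}$. Fix such a choice.

\emph{Step 2: the weights $a_{ij}$.}
Fix $F$, $\phi$ and $i$. Let $\mathcal U\supset\X_{h^0}$ be an open set on which $f$ and $h^0$ are analytic and $h^0$ has a positive definite Hessian. Let $\mathcal O$ be the open subset of $E\cap\mathcal U$ on which $\nabla_if\ne0$ and $\nabla_i\phi\ne0$. Define the smooth map
\[
\Theta\colon\mathcal O\times(0,\infty)^{2N}\to\R^{d+1},
\qquad
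\Theta(x,a)=\big(\Lie^k\phi(x)\big)_{k=1}^{d+1}.
\]
We claim that $\partial\Theta/\partial a$ is onto at every point.

Fix $(x,a)$, and let $x(t)$ be the trajectory starting at $x$. It satisfies $\nabla h(x(t))-\nabla h(x)=-\int_0^tg(x(s))\,ds$. Differentiate this identity with respect to $a_{ij}$. Write $w=w_{ij}$, viewed as a vector of $\R^d$ supported in block $i$, and put $\xi(t)=e^{-\ip{w}{x}}\,\partial x(t)/\partial a_{ij}$. We obtain
\[
\nabla^2h(x(t))\,\xi(t)+\int_0^t\nabla g(x(s))\,\xi(s)\,ds=-b(t),
\qquad
b(t)=\big(e^{\ip{w}{x(t)-x}}-1\big)\Pi w.
\]
Here $\xi(0)=b(0)=0$. Repeated differentiation at $t=0$ gives
\[
\xi^{(k)}(0)=-M(x)\,b^{(k)}(0)+\sum_{l=1}^{k-1}T_{kl}\,b^{(l)}(0),
\]
with matrices $T_{kl}$ that are the same for all $j$. It follows that
\[
e^{-\ip{w_{ij}}{x_i}}\frac{\partial\Theta_k}{\partial a_{ij}}
=\frac{d^k}{dt^k}\Big|_{t=0}\ip{\nabla\phi(x(t))}{\xi(t)}
=P_k(w_{ij}),
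\]
where
\[
P_k(w)=\sum_{l=1}^k\ip{\mu_{kl}}{w}\,\frac{d^l}{dt^l}\Big|_{t=0}e^{\ip{w}{x_i(t)-x_i}}.
\]
The vectors $\mu_{kl}\in\R^{d_i}$ are the same for all $j$, and $\mu_{kk}=-u_i$.

The leading form of $P_k$ is $-\ip{u_i}{w}\ip{v_i}{w}^k\not\equiv0$, so the polynomials $P_k$ have distinct degrees. Any nontrivial linear combination of them is therefore nonzero. It is also of the form \eqref{eq:family}, with $c_k=x_i^{(k)}(0)/k!$. By Step 1, it is nonzero at some $w_{ij}$. The rows of $\partial\Theta/\partial a$ are thus linearly independent, as claimed.

Consequently, $\Theta^{-1}(0)$ is a manifold of dimension at most $d+2N-(d+1)<2N$, and its projection to the $a$-space has measure zero. There are countably many triples $(F,\phi,i)$. For each, the set of parameters $(a,w)$ for which $\Theta$ has a zero in $\mathcal O$ is $\sigma$-compact, hence measurable. Fubini's theorem completes the proof.
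\end{proof}

\section{Convergence analysis of mirror descent}\label{app:MD}

We use the following standard estimates \cite[Appendix~B]{MLZ}, valid for all $q\in\X$ and $x\in\X_h$:
\begin{gather}
D(q,x)\ge\tfrac K2\|x-q\|^2,\qquad\|X_{n+1}-X_n\|\le\gamma_n\|\hat g_n\|/K,\label{eq:basic}\\
D(q,X_{n+1})\le D(q,X_n)-\gamma_n\ip{\hat g_n}{X_n-q}+\tfrac{1}{2K}\gamma_n^2\|\hat g_n\|^2.\label{eq:descent}
\end{gather}
If $X_{n+1}\in\X^\circ$, then $\nabla h(X_{n+1})=\nabla h(X_n)-\gamma_n\hat g_n$, and hence
\begin{equation}\label{eq:identity}
D(q,X_{n+1})=D(q,X_n)-\gamma_n\ip{\hat g_n}{X_n-q}+D(X_n,X_{n+1}).
\end{equation}

Our first step is an invariance principle that holds for every regularizer.

\begin{proposition}\label{prop:invariance}
Let $p\in\X_h$ be a Minty point, and assume \eqref{eq:step} and \eqref{eq:oracle}. Almost surely, the following statements hold.
\begin{enumerate}
\item[a)] Every limit point of $X_n$ is the initial point of a Lipschitz curve $x\colon[0,1]\to\X_h$ along which $W_p$ vanishes. For almost every $t$, the vector $\nu(t)=-\nabla^2h(x(t))\dot x(t)-g(x(t))$ satisfies
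\begin{equation}\label{eq:normal}
\ip{\nu(t)}{q-x(t)}\le0\quad\text{for all $q\in\X$, with equality for $q=p$.}
\end{equation}
\item[b)] If some limit point is a Minty point, then $X_n$ converges to it.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\hat g_n=g(X_n)+b_n+U_n$, where $\|b_n\|\le G\gamma_n$ and $\ex[U_n\mid\mathcal F_n]=0$. The martingales $\sum\gamma_nU_n$ and $\sum\gamma_n\ip{U_n}{X_n}$ are bounded in $L^2$, so they converge almost surely. The series $\sum\gamma_n\|b_n\|$ and $\sum\gamma_n^2\|\hat g_n\|^2$ also converge almost surely. We work on the event where all four converge. Summing \eqref{eq:descent}, we find a sequence $\epsilon_n\to0$ such that
\begin{equation}\label{eq:sum}
D(q,X_l)\le D(q,X_n)-\sum_{k=n}^{l-1}\gamma_kW_q(X_k)+\epsilon_n
\quad\text{for all $l\ge n$ and $q\in\X$.}
\end{equation}
In particular, $D(q,X_n)$ has a finite limit for all Minty points $q$ simultaneously.

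The iterates stay in a compact set $\mathcal C\subset\X_h$. This is clear if $\X_h=\X$. If $h$ is steep, then $p$ is interior, and $D(q,X_n)\ge0$ gives
\[
\ip{\nabla h(X_n)}{q-p}\le h(q)-h(p)+D(p,X_n).
\]
Letting $q$ range over a ball around $p$ shows that $\nabla h(X_n)$ is bounded, which proves the assertion.

Each function $D(q,\cdot)$ is continuous on $\mathcal C$. If a Minty point $q$ is a limit point, the limit of $D(q,X_n)$ must therefore be $0$. This proves (b).

For (a), put $\tau_n=\sum_{k<n}\gamma_k$, and let $X(t)=X_n$ for $t\in[\tau_n,\tau_{n+1})$. Taking $q=X_n$ in \eqref{eq:sum} gives
\[
\tfrac K2\|X_l-X_n\|^2\le C(\tau_l-\tau_n)+\epsilon_n.
\]
Suppose that $X_{n_j}\to\bar x$. Since $\gamma_n\to0$, the functions $X(\tau_{n_j}+\cdot)$ are asymptotically equicontinuous. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $[0,1]$ to a continuous curve $x(\cdot)$ in $\mathcal C$ with $x(0)=\bar x$. Passing to the limit in \eqref{eq:sum}, we get
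\begin{equation}\label{eq:EVI}
D(q,x(t))\le D(q,x(s))-\int_s^tW_q(x(r))\,dr
\quad\text{for all $s\le t$ and $q\in\X$.}
\end{equation}
The function $D(p,x(t))$ is constant, because $D(p,X_n)$ converges. Since $W_p\geq0$, \eqref{eq:EVI} then forces $W_p(x(t))\equiv0$.

Taking $q=x(s)$ in \eqref{eq:EVI} shows that $R=\max_{r\in[s,t]}\|x(r)-x(s)\|$ satisfies $\frac K2R^2\le(t-s)R\max_\X\|g\|$. Hence the curve is Lipschitz. Wherever it is differentiable, we have $\frac{d}{dt}D(q,x)=\ip{\nabla^2h(x)\dot x}{x-q}$. Differentiating \eqref{eq:EVI}, which is an equality for $q=p$, gives \eqref{eq:normal}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:faces} and \ref{thm:main}(a)]
By Propositions~\ref{prop:U} and \ref{prop:R}, we may assume that $h$ is transverse at $p$. Take a limit point of $X_n$, and let $x(\cdot)$ be the curve given by Proposition~\ref{prop:invariance}. Let $F(t)$ be the smallest face containing both $x(t)$ and $p$.

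Every open subinterval of $[0,1]$ contains an open interval $I$ on which $F(t)$ is constant. To see this, choose $t_0$ in the subinterval so that $\dim F(t_0)$ is maximal. Faces are closed, and only finitely many contain $p$. So, for $t$ near $t_0$, every face containing $p$ and $x(t)$ also contains $x(t_0)$. Then $F(t)\supset F(t_0)$, and maximality of the dimension gives equality.

Let $F$ be the value of $F(t)$ on such an interval $I$. By \eqref{eq:normal}, for almost every $t\in I$ the maximizers of $\ip{\nu(t)}{\cdot}$ on $\X$ form a face containing $x(t)$ and $p$. This face contains $F$, so $\Pi\nu(t)=0$. Thus $x(\cdot)$ solves \eqref{eq:flow} almost everywhere on $I$. Being Lipschitz, it is a classical solution.

By Lemma~\ref{lem:orbit} and our assumption on the faces, $x(\cdot)$ is constant on $I$. Then $\nu=-g(x)$ on $I$, and \eqref{eq:normal} says that $x(t)$ is stationary. We have shown that $x(t)$ is stationary for a dense set of times. The stationary set is closed, so the limit point $x(0)$ is stationary. In a coherent problem it is also a Minty point, and Proposition~\ref{prop:invariance}(b) gives convergence.
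\end{proof}

For the negative part we use the monotonicity argument of \cite[Theorem~3.1(b)]{MLZ}. We must also check that it applies to every solution and that the boundary does not interfere.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We first show that $W_q\equiv0$ for every solution $q$. The set of Minty points is convex. Hence, if $q\ne p$, the segment $[p,q)$ consists of interior stationary points, and $g$ vanishes on it. By analyticity, $g$ also vanishes at $q'=p-s(q-p)\in\X^\circ$ for small $s>0$. By coherence, $q'$ is a Minty point. Now $W_{q'}+sW_q=(1+s)W_p\equiv0$, and both summands are nonnegative. So $W_q\equiv0$.

Let $L$ be a Lipschitz constant of $g$ on $\X$. Since $g(p)=0$ and $W_p\equiv0$, \eqref{eq:basic} and \eqref{eq:descent} give
\[
D(p,X_{n+1})\le(1+\gamma_n^2L^2/K^2)\,D(p,X_n).
\]
The product of these factors is finite. So if $X_1$ is close enough to $p$, all iterates stay in a prescribed closed ball around $p$ inside $\X^\circ$. Then \eqref{eq:identity} gives $D(q,X_n)\ge D(q,X_1)>0$ for every solution $q$, and no solution is a limit point. Finally, there are non-solutions arbitrarily close to $p$, because $g$ is analytic and not identically zero.
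\end{proof}

\section{Linearization and rates}

Throughout this appendix, we translate the interior solution $p$ to the origin and write $W=W_0$ and $J=\nabla g(0)$. If $m<\infty$, let $Q$ be the Taylor form of $W$ of degree $m$. It is nonnegative and not identically zero.

\subsection{Generic preconditioners}
The next lemma extends the eigenvector criterion of \cite[Theorem~2.1]{WC23} from quadratic forms to forms of any degree, with genericity in the metric.

\begin{lemma}\label{lem:linear}
Let $m<\infty$. For almost every $H\in\mathcal H$, every solution of $H\dot z=-Jz$ along which $Q$ vanishes on an interval is constant.
\end{lemma}

\begin{proof}
Let $A$ be the mixed Hessian of $f$ at $0$. Write $J=S+J_0$, where $S$ is symmetric and $J_0z=(Az_2,-A^\top z_1)$. The matrix $H_1^{-1}AH_2^{-1}A^\top$ is similar to a positive semidefinite matrix of the same rank as $A$. The discriminant of its nonzero eigenvalues is a rational function of $H$. This function is not identically zero, as one sees by taking $H_1$ and $H_2$ diagonal in singular bases of $A$. We may therefore assume that the nonzero eigenvalues are simple.

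Let $z(t)$ be a nonconstant solution along which $Q$ vanishes on an interval, and hence for all $t$. The quadratic Taylor form of $W$ is $\ip{Sz}{z}$. So either $S=0$, or $S$ is positive semidefinite and $Q(z)=\ip{Sz}{z}$. In both cases $Sz(t)=0$, and therefore $H\dot z=-J_0z$.

The matrix $H^{-1}J_0$ is similar to a real skew-symmetric matrix. Thus $z(t)$ is a finite sum of terms $e^{\mathrm i\omega t}\zeta_\omega$ with $\omega$ real. Let $\omega>0$ be the largest frequency present, and put $\zeta=\zeta_\omega$. The coefficient of $e^{\mathrm im\omega t}$ in $Q(z(t))$ is $Q(\zeta)$, so $Q(\zeta)=0$.

The equation $-J_0\zeta=\mathrm i\omega H\zeta$ shows that $\zeta_1$ is an eigenvector of $H_1^{-1}AH_2^{-1}A^\top$ for the simple eigenvalue $\omega^2$. Up to a complex factor, we therefore have $\zeta=(u,-\mathrm iv)$ with $u$ and $v$ real, and
\begin{gather}
\|u\|=1,\qquad v\ne0,\qquad\omega>0,\qquad Q(u,-\mathrm iv)=0,\label{eq:base}\\
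\omega H_1u=Av,\qquad\omega H_2v=A^\top u.\label{eq:fiber}
\end{gather}
The homogeneous polynomial $(u,v)\mapsto Q(u,-\mathrm iv)$ is nonzero, so its real zeros form a cone of dimension at most $d-1$. Hence the triples $(u,v,\omega)$ satisfying \eqref{eq:base} form a semialgebraic set of dimension at most $(d-2)+1=d-1$. For each triple, \eqref{eq:fiber} imposes $d$ independent affine conditions on $H$. The matrices $H$ that arise in this way thus lie in a semialgebraic set of dimension less than $\dim\mathcal H$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
We begin with an observation close to \cite[Part~I, Theorem~12]{HL21}: for $x\in\X$,
\begin{equation}\label{eq:ray}
W(x)=0\quad\Longrightarrow\quad g(x)=Jx\ \text{ and }\ W(sx)=0\text{ for all }s\in[0,1].
\end{equation}
Indeed, $g$ is monotone, so $s\mapsto\ip{g(sx)}{x}$ is nondecreasing. It vanishes at $0$ and $1$, hence on all of $[0,1]$. Differentiating gives $\ip{\nabla g(sx)x}{x}=0$. The symmetric part of $\nabla g$ is positive semidefinite, so $\nabla g(sx)^\top x=-\nabla g(sx)x$. For $0<s<1$, the point $sx$ is an interior minimizer of $W$, and thus
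\[
0=\nabla W(sx)=g(sx)-s\nabla g(sx)x.
\]
This says that $g(sx)/s$ is constant in $s$, which proves \eqref{eq:ray}.

If $W\equiv0$, then \eqref{eq:ray} shows that $f$ is quadratic, and \eqref{eq:taylor} shows that it is bilinear. So if $f$ is not bilinear, then $m<\infty$ and Theorem~\ref{thm:main}(a) applies.

For the last claim, take $H$ as in Lemma~\ref{lem:linear}, and let $x(\cdot)$ be a curve given by Proposition~\ref{prop:invariance}. Since $p$ is interior, \eqref{eq:normal} forces $\nu=0$. By \eqref{eq:ray}, we then have $H\dot x=-Jx$ and $Q(x(t))=0$. The curve is therefore constant, so $g(x(0))=0$. Coherence and Proposition~\ref{prop:invariance}(b) finish the proof.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
The origin is an isolated zero of $g$ and the solution set is convex, so the origin is the only solution. By Theorem~\ref{thm:main}(a), $X_n\to0$ almost surely.

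For almost every choice of the $w_{ij}$, the matrices $w_{ij}w_{ij}^\top$, $j\le N$, span the symmetric $d_i\times d_i$ matrices. The affine map $a\mapsto H=\nabla^2h(0)$ then has full rank, so almost every draw of \eqref{R} satisfies the conclusion of Lemma~\ref{lem:linear}. Put $B=-H^{-1}J$ and
\[
\bar Q(z)=\int_0^1Q(e^{tB}z)\,dt,
\qquad
\chi(z)=\int_0^1(1-t)\,Q(e^{tB}z)\,dt.
\]
Both are homogeneous polynomials of degree $m$. Since $J$ is invertible, the lemma shows that $\bar Q(z)>0$ for $z\ne0$. Integration by parts gives $\ip{\nabla\chi(z)}{Bz}=\bar Q(z)-Q(z)$.

Let $\Psi(x)=D(0,x)-\chi(x)$, and let $\Lie$ denote differentiation along the mirror flow on $\R^d$. The vector field of this flow is $Bx+O(\|x\|^2)$, and $\Lie D(0,\cdot)=-W$. Hence
\[
\Lie\Psi(x)=-\bar Q(x)+O(\|x\|^{m+1}).
\]
The quadratic Taylor form of $\Psi$ is $\frac12\ip{Hx}{x}$ if $m>2$, and $\frac12\int_0^1\ip{He^{tB}x}{e^{tB}x}\,dt$ if $m=2$. It is positive definite in both cases. So there are a closed ball $\mathcal B\subset\X^\circ$ around $0$ and a constant $c>0$ such that, on a neighborhood of $\mathcal B$,
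\[
\Psi(x)\ge c\|x\|^2,\qquad\Lie\Psi(x)\le-c\,\Psi(x)^{m/2}.
\]
The map $\nabla h$ is a diffeomorphism from $\X^\circ$ onto its image. We can therefore choose a smooth, compactly supported function $\tilde\Psi\ge0$ on $\R^d$ with $\tilde\Psi\circ\nabla h=\Psi$ near $\mathcal B$.

Fix $n_0$. For $n\ge n_0$, let $\mathcal E_n$ be the event that $X_{n_0},\dots,X_n$ all lie in $\mathcal B$, and put $u_n=\ex[\Psi(X_n)\mathbf 1_{\mathcal E_n}]$. We have
\[
\Psi(X_{n+1})\mathbf 1_{\mathcal E_{n+1}}
\le\tilde\Psi\big(\nabla h(X_n)-\gamma_n\hat g_n\big)\mathbf 1_{\mathcal E_n}.
\]
Taylor's formula, \eqref{eq:oracle} and Jensen's inequality then yield
\[
u_{n+1}\le u_n-c\gamma_nu_n^{m/2}+C\gamma_n^2.
\]
Apply the inequality $u^{m/2}\ge s^{m/2-1}(u-s)$, valid for $u\ge0$ and $s>0$, with $s=Rn^{-\beta}$ for a constant $R>0$. Since $\beta m=1+\beta$, we get
\[
u_{n+1}\le(1-\kappa/n)u_n+C'n^{-1-\beta},
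\qquad\kappa=c\gamma R^{m/2-1}.
\]
We arrange that $\kappa>\beta$ by taking $R$ large if $m>2$, and $\gamma$ large if $m=2$. Chung's lemma \cite{Chu54} states that a nonnegative sequence satisfying this recursion with $\kappa>\beta>0$ is $O(n^{-\beta})$. By Markov's inequality, for all $n\ge n_0$,
\[
\prob(\|X_n\|^2>Tn^{-\beta})\le\prob(X_k\notin\mathcal B\text{ for some }k\ge n_0)+C(n_0)/T.
\]
For $n<n_0$, the left side is zero once $T$ is large. Let $T\to\infty$ and then $n_0\to\infty$, using that $X_n\to0$ almost surely.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Suppose that $n^\beta\|X_n\|^2\to0$ in probability. Put
\[
z_n=n^\beta D(0,X_n),\qquad y_n=(n+1)^\beta D(0,X_n),\qquad\eta_n=(n+1)^\beta\gamma_n^2.
\]
Both $z_n$ and $y_n$ tend to $0$ in probability. Since $0\le\beta\le1$, we also have
\begin{equation}\label{eq:rescale}
y_n-z_n\ge\frac{\beta y_n}{n+1}.
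\end{equation}

\emph{Step 1: the steps are small.}
Fix a closed ball $\mathcal B\subset\X^\circ$ around $0$. If $X_n,X_{n+1}\in\mathcal B$, then
\begin{equation}\label{eq:move}
\gamma_n\|\hat g_n\|=\|\nabla h(X_{n+1})-\nabla h(X_n)\|\le C\|X_{n+1}-X_n\|.
\end{equation}
The oracle assumptions give $\prob(\|\hat g_n\|\ge\sigma/2)\ge3\sigma^2/(4G^2)$. Together with \eqref{eq:move} and our supposition, this forces $\eta_n\to0$.

Take $\delta>0$ so small that $\{D(0,\cdot)\le3\delta\}$ lies in the concentric ball of half the radius. By \eqref{eq:basic}, $\|X_{n+1}-X_n\|\le G\gamma_n/K$. Hence the following holds for all $n$ beyond a deterministic index. If $\min\{y_n,z_{n+1}\}\le3\delta$, then $X_n$ and $X_{n+1}$ lie in $\mathcal B$ and have norm $O(n^{-\beta/2})$. The gradient of $D(0,\cdot)$ at $x$ is $\nabla^2h(x)x$, so
\begin{equation}\label{eq:jump}
\min\{y_n,z_{n+1}\}\le3\delta\quad\Longrightarrow\quad|z_{n+1}-y_n|\le C\sqrt{\eta_n}.
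\end{equation}

\emph{Step 2: the rescaled divergence drifts upward near zero.}
Work on the event $\{y_n\le3\delta\}$, with $n$ large. By \eqref{eq:basic} and \eqref{eq:move}, we have $\ex[D(X_n,X_{n+1})\mid\mathcal F_n]\ge3c\gamma_n^2$ for a constant $c>0$ independent of $\delta$. Decrease $\delta$ so that $G\|X_n\|\le c$ on this event. Then \eqref{eq:identity} and \eqref{eq:oracle} give
\[
\ex[z_{n+1}-y_n\mid\mathcal F_n]
\ge(n+1)^\beta\big(2c\gamma_n^2-\gamma_nW(X_n)\big)
\ge c\eta_n-\frac{(n+1)^\beta W(X_n)^2}{4c}.
\]
If $m=\infty$, the last fraction is zero. Otherwise $W(x)^2\le CD(0,x)^m$ on $\mathcal B$, so the fraction is at most $Cy_n^m/(n+1)$. After decreasing $\delta$ again, this is at most $\beta y_n/(n+1)$. In both cases, \eqref{eq:rescale} gives
\begin{equation}\label{eq:drift}
\ex[z_{n+1}-z_n\mid\mathcal F_n]\ge c\eta_n\quad\text{on }\{y_n\le3\delta\}.
\end{equation}

\emph{Step 3: truncation.}
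Let $\psi$ be smooth, concave and nondecreasing on $[0,\infty)$, with $\psi(z)=z$ on $[0,\delta]$ and $\psi$ constant on $[2\delta,\infty)$. For large $n$,
\[
\psi(z_{n+1})-\psi(y_n)\ge\psi'(y_n)(z_{n+1}-y_n)-C\eta_n\mathbf 1_{\{y_n\ge\delta/2\}}.
\]
Indeed, if $y_n<\delta/2$, then both arguments lie in $[0,\delta]$ by \eqref{eq:jump}. If both exceed $3\delta$, then $\psi$ is constant between them. In the remaining case, apply Taylor's formula and \eqref{eq:jump}.

Concavity also gives $\psi(y_n)-\psi(z_n)\ge\psi'(y_n)(y_n-z_n)$. Add the two inequalities and take expectations. Since $\psi'(y_n)$ is nonnegative and vanishes for $y_n\ge2\delta$, \eqref{eq:drift} yields
\[
\ex\psi(z_{n+1})-\ex\psi(z_n)
\ge\eta_n\big(c\,\prob(y_n<\delta/2)-C\,\prob(y_n\ge\delta/2)\big).
\]
The right side is positive for all large $n$. So the nonnegative sequence $\ex\psi(z_n)$ is eventually strictly increasing. But it tends to $0$, because $\psi$ is bounded and $z_n\to0$ in probability. This is a contradiction.
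\end{proof}

\end{document}
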